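\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}

\newcommand{\IRKA}{\textsf{\small IRKA}}
\newcommand{\SSS}{\textsf{\small SSS}}
\newcommand{\Htwo}{\ensuremath{\mathcal{H}_2}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bA}{\bm A}
\newcommand{\bb}{\bm b}
\newcommand{\bD}{\bm D}
\newcommand{\bI}{\bm I}
\newcommand{\bJ}{\bm J}
\newcommand{\bK}{\bm K}
\newcommand{\bM}{\bm M}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}

\title{The Fixed Points of IRKA for a Symmetric SISO System\\ Lie on One Lasso Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Iterative Rational Krylov Algorithm (\IRKA) may have many fixed points, and we ask how they are related to one another. For a stable state-space-symmetric system with one input and one output, we show that all fixed points, of all reduced orders, lie on the regularization path of a single convex problem. They are the zeros of one scalar function of the regularization parameter. We deduce that the number of fixed points of any given order is at most $\exp(C\kappa^3)$, where $\kappa$ is the condition number of the state matrix and $C$ is an absolute constant. At most $C\kappa^3\log(2/\delta)$ of them have a Jacobian whose spectrum is at distance at least $\delta\in(0,1]$ from $1$, and a power of $\kappa$ is unavoidable. Neither bound involves the full or the reduced order.
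\end{abstract}

\section{Introduction}

Let
\begin{equation}\label{sys}
\dot{\bm x}(t)=\bA\bm x(t)+\bb\,u(t),\qquad y(t)=\bm c^T\bm x(t)
\end{equation}
be a real, asymptotically stable, single-input-single-output (SISO) system of order $n$, with transfer function $H(s)=\bm c^T(s\bI-\bA)^{-1}\bb$. Optimal \Htwo\ model reduction seeks a stable system $G$ of order $r<n$ that minimizes
\[
\|H-G\|_{\Htwo}^2=\frac1{2\pi}\int_{-\infty}^{\infty}|H(i\omega)-G(i\omega)|^2\ud\omega .
\]
The problem is not convex, and most methods aim at the following necessary conditions.

\begin{thm}[Meier and Luenberger \cite{ML}]
If $G$ is a local minimizer with simple poles $-s_1,\dots,-s_r$, then
\begin{equation}\label{ML}
G(s_j)=H(s_j)\quad\text{and}\quad G'(s_j)=H'(s_j),\qquad j=1,\dots,r.
\end{equation}
\end{thm}

The Iterative Rational Krylov Algorithm (\IRKA) of Gugercin, Antoulas and Beattie \cite{GAB} treats \eqref{ML} as a fixed point problem. Given shifts $s_1,\dots,s_r$, it forms the Hermite interpolant of order $r$ at these points and takes the negatives of its poles as the next shifts. Krajewski \emph{et al.}\ \cite{KLRV} related the Jacobian of this update to the Hessian of the error. Flagg, Beattie and Gugercin \cite{FBG} then proved that nondegenerate local minimizers attract the iteration when the system is state-space-symmetric. More recently, \IRKA\ has been identified as a Riemannian gradient method \cite{MBDG}.

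There can be many fixed points. For generic $H$, Lagauw, Kayser and De Moor \cite{LKD} showed that the critical equations have exactly $\sum_{j=0}^r\binom{n-r-1+j}{j}2^j$ complex solutions; see \cite{HMC} for earlier work on $r=n-1$. Symmetric systems correspond to the Markov functions of approximation theory. For these, Baratchart and Wielonsky \cite{BW} proved that the critical point is unique if the spectrum is sufficiently narrow. Baratchart, Stahl and Wielonsky proved uniqueness for large $r$ when the spectral measure satisfies the Szeg\H{o} condition \cite{BSW01}, and showed that uniqueness fails in general \cite{BSW99}. Both uniqueness proofs examine one critical point at a time and then apply the index theorem of \cite{BO}. They give no information on the set of critical points once uniqueness is lost.

In this paper we ask how the different fixed points of a symmetric system are related, and how many there can be. Theorem~\ref{thm:path} shows that all of them, including the saddle points, are global minimizers in a single one-parameter family of convex problems. Theorem~\ref{thm:count} uses this parameter to bound their number in terms of the condition number of $\bA$ alone. To our knowledge, no bound independent of $n$ and $r$ was known outside the range of uniqueness.

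Our starting point is a lemma of \cite{FBG}: the error of a symmetric reduction is nonnegative on the positive real axis. We read this inequality as the optimality condition of a lasso problem over measures. Such problems and their dual certificates are well studied in sparse recovery \cite{CG,DP}, including for the Laplace transform \cite{DDPS}. Related penalties have been used as convex surrogates for the order of a system \cite{SBTR,BRW}. The problem used here reproduces the stationary points of the nonconvex problem exactly.

\section{State-Space-Symmetric Systems and Their Fixed Points}

The system \eqref{sys} is \emph{state-space-symmetric} (\SSS) if $\bA=\bA^T$ and $\bm c=\bb$. For a finite measure $\sigma$ on $(0,\infty)$, write $\widehat\sigma(s)=\int(s+x)^{-1}\ud\sigma(x)$. By the spectral theorem, a stable \SSS\ system has the form
\begin{equation}\label{markov}
H=\widehat\mu,\qquad \mu\ \text{a finite positive measure on }[\alpha,\beta]\subset(0,\infty),
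\end{equation}
where $\kappa=\beta/\alpha$ is the condition number of $\bA$. From now on we assume only \eqref{markov}, with $\mu\ne0$. The order $n$ is the number of points in the support of $\mu$, and it may be infinite.

Let $s_1,\dots,s_r$ be distinct positive shifts, $r<n$, and put $q(x)=\prod_j(x-s_j)$. In $L^2(\mu)$ the matrix $-\bA$ becomes multiplication by $x$, and the rational Krylov space becomes $\{p(x)/q(-x):\deg p<r\}$. The next shifts of \IRKA\ are the eigenvalues of the compression of $-\bA$ to this space. They are therefore the zeros of the $r$th orthogonal polynomial for the measure $\ud\mu(x)/q(-x)^2$. We list shifts in increasing order and write $\bJ$ for the Jacobian of this update at a fixed point.

\begin{dfn}
A \emph{stationary model} of order $r$, $0\le r<n$, is a function $G(s)=\sum_{j=1}^r\phi_j/(s+s_j)$, with distinct $s_j>0$ and real $\phi_j\neq0$, that satisfies \eqref{ML}. It is \emph{$\delta$-nondegenerate} if $|1-\lambda|\ge\delta$ for every eigenvalue $\lambda$ of $\bJ$.
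\end{dfn}

Since \IRKA\ preserves symmetry and stability \cite{FBG}, the stationary models of order $r\ge1$ are exactly its fixed points. It is convenient to include $G=0$ as the model of order zero, with empty products and determinants equal to $1$. We write
\[
m(G)=\lim_{s\to\infty}sG(s)
\]
for the first Markov parameter, so that $m(H)=\bb^T\bb$.

The convex problem concerns the auxiliary system
\[
F(s)=m(H)-sH(s)=\int\frac{x\ud\mu(x)}{s+x},
\]
whose impulse response is minus the derivative of that of $H$.

\begin{dfn}
The \emph{lasso problem at level $\eps>0$} is to minimize
\begin{equation}\label{lasso}
\tfrac12\|F-\widehat\sigma\|_{\Htwo}^2+\eps\int\ud\sigma
\end{equation}
over all finite positive measures $\sigma$ on $(0,\infty)$.
\end{dfn}

No order is prescribed in \eqref{lasso}. We shall often use the reproducing property $\langle U,\widehat\sigma\rangle_{\Htwo}=\int U\ud\sigma$ for real $U,\widehat\sigma\in\Htwo$.

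\section{The Main Result}

\begin{thm}\label{thm:path}
Let $H$ satisfy \eqref{markov}. For each $\eps>0$, problem \eqref{lasso} has a unique minimizer. It is a finite sum $\sum_{j=1}^{r(\eps)}\sigma_j\delta_{s_j}$ with $\sigma_j>0$. Put
\[
G_\eps(s)=\sum_{j=1}^{r(\eps)}\frac{\sigma_j/s_j}{s+s_j},\qquad
\tau(\eps)=\eps-m(H)+m(G_\eps).
\]
\begin{enumerate}[(i)]
\item The function $\tau$ is nonnegative and $1$-Lipschitz. The map $\eps\mapsto G_\eps$ is a bijection from the zeros of $\tau$ onto the stationary models of all orders.
\item Any two stationary models, of equal or different orders, satisfy
\[
\sqrt{2\alpha}\,\|G-\tilde G\|_{\Htwo}\le|m(G)-m(\tilde G)|\le\sqrt{2\beta}\,\|G-\tilde G\|_{\Htwo}.
\]
\item The order $r(\eps)$ is constant on every interval free of zeros of $\tau$. Suppose that $\tau(\eps_0)=0$ and that, at the fixed point $G_{\eps_0}$,
\[
d=\frac{\det(\bI-\bJ)}{\det(\bI+\bJ)}\ne0 .
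\]
Then for $\eps$ near $\eps_0$,
\[
r(\eps)=\begin{cases}r(\eps_0)&\text{if }d\,(\eps-\eps_0)>0,\\ r(\eps_0)+1&\text{if }d\,(\eps-\eps_0)<0.\end{cases}
\]
On the first side, $\tau$ has one-sided derivative $d$ at $\eps_0$. On the second, one pole of $G_\eps$ tends to $0$ as $\eps\to\eps_0$.
\end{enumerate}
\end{thm}

Thus a fixed point is determined by the single number $m(G)$. If no $\bJ$ has the eigenvalue $1$, the fixed points are exactly the places where the lasso path changes order. As $\eps$ decreases, the path gains a pole at each fixed point with an even number of unstable directions, and loses one at each of the others.

The proof rests on four lemmas about the following objects.

\begin{dfn}
Let $S=\{s_1,\dots,s_r\}$ consist of $r\ge0$ distinct positive numbers, and let $B(s)=\prod_j(s-s_j)/(s+s_j)$. We call $S$ a \emph{node set at level $\eps>0$} if
\begin{equation}\label{node}
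\int\frac{xB(x)^2}{x-s_j}\ud\mu(x)=\eps,\qquad j=1,\dots,r.
\end{equation}
Its \emph{defect} is $\tau=\eps-\int B^2\ud\mu$, and its \emph{relative defect} is $\theta=\tau/\eps$.
\end{dfn}

With $q=\prod_j(x-s_j)$, the monic polynomials $q/(x-s_j)$ span all polynomials of degree less than $r$. Hence \eqref{node} is equivalent to
\begin{equation}\label{poly}
\int\frac{p(x)q(x)}{q(-x)^2}\,x\ud\mu(x)=\eps\,p_{r-1}
\qquad\text{for all }p=p_0+\dots+p_{r-1}x^{r-1}.
\end{equation}
The first lemma adapts two classical arguments: the location of the zeros of quasi-orthogonal polynomials, and the error formula for multipoint Pad\'e approximants \cite{GL}.

\begin{lemma}\label{lem:algebra}
\begin{enumerate}[(a)]
\item Let $q$ be a real monic polynomial of degree $r\ge1$ with $q(-x)\ne0$ on $[\alpha,\beta]$. If \eqref{poly} holds with $\eps>0$, then the zeros of $q$ are real and simple, and at least $r-1$ of them lie in $(\alpha,\beta)$.
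\item Let $S$ consist of $r$ distinct positive numbers and let $\eps$ be real. Then \eqref{node} holds if and only if there is a real measure $\sigma=\sum_j\sigma_j\delta_{s_j}$ such that $R=\eps-F+\widehat\sigma$ and $R'$ vanish on $S$. In that case
\begin{equation}\label{R}
R(s)=B(s)^2\Big(\eps-\int\frac{xB(x)^2}{s+x}\ud\mu\Big),\qquad
\sigma_j=a_j^2\int\frac{xB(x)^2}{(x-s_j)^2}\ud\mu ,
\end{equation}
where $a_j$ is the residue of $B$ at $-s_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that $q$ changes sign at no more than $r-2$ points of $(\alpha,\beta)$, and let $p$ be the monic polynomial with these zeros. Then $pq$ has one sign on $[\alpha,\beta]$ and the integral in \eqref{poly} is zero. So $q$ vanishes on the support of $\mu$, and \eqref{poly} with $p=x^{r-1}$ gives $\eps=0$, a contradiction. Hence $q$ has $r-1$ distinct zeros of odd multiplicity in $(\alpha,\beta)$. The remaining zero is real and different from these.

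(b) Adding $F$ to the right side of the first formula in \eqref{R} gives
\[
P(s)=\eps B(s)^2+\int x\,\frac{1-B(s)^2B(x)^2}{s+x}\ud\mu(x).
\]
For $x\notin S$ the integrand has no pole at $s=-x$, because $B(-x)B(x)=1$. Expand it in partial fractions in $s$, and extend the expansion to $x\in S$ by continuity. We find that $P$ is rational, that $P(\infty)=\eps$, and that its only poles are at the points $-s_j$, with order at most two. The coefficient of $(s+s_j)^{-2}$ is
\[
a_j^2\Big(\eps-\int\frac{xB(x)^2}{x-s_j}\ud\mu\Big),
\]
and when it vanishes the residue is the number $\sigma_j$ in \eqref{R}. So \eqref{node} implies $P=\eps+\widehat\sigma$, and $R=P-F$ has the required zeros.

Conversely, suppose that $R$ and $R'$ vanish on $S$. Then $\eps+\widehat\sigma-P=R-(P-F)$ is strictly proper, has denominator $q(-s)^2$, and has $2r$ zeros. It is therefore zero. Thus $P$ has no double poles, which is \eqref{node}.
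\end{proof}

For a node set, \eqref{node} shows that neither $B$ nor $B/(x-s_j)$ is zero in $L^2(\mu)$. Hence $\sigma_j>0$, and
\begin{equation}\label{k}
R=\eps B^2k,\qquad
k(s)=1-\frac1\eps\int\frac{xB(x)^2}{s+x}\ud\mu=\theta+\frac1\eps\int\frac{sB(x)^2}{s+x}\ud\mu ,
\end{equation}
where $k$ increases strictly from $k(0)=\theta$ to $1$. The \emph{model} of the node set is $G=\widehat\nu$, with $\ud\nu=\ud\sigma/x$. Since $sG=m(G)-\widehat\sigma$ and $sH=m(H)-F$, we have
\begin{equation}\label{error}
\tau=R(0)=\eps-m(H)+m(G),\qquad s\,\big(H(s)-G(s)\big)=R(s)-\tau .
\end{equation}

\begin{lemma}\label{lem:stationary}
The stationary models are exactly the models of node sets with zero defect. The level of such a model $G$ is $m(H)-m(G)$, and its nodes lie in $(\alpha,\beta)$.
\end{lemma}

\begin{proof}
Let $G$ be stationary. Put $\eps=m(H)-m(G)$ and $\sigma_j=s_j\phi_j$. Then $R=\eps-F+\widehat\sigma$ equals $s(H-G)$, so Lemma~\ref{lem:algebra}(b) applies. At $s=0$, formula \eqref{R} gives $\eps=\int B^2\ud\mu$, which is positive because $r<n$. So $S$ is a node set with zero defect.

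Conversely, let a node set have $\tau=0$. Then \eqref{error} gives \eqref{ML}. Moreover, \eqref{node} gives $\int B^2(x-s_j)^{-1}\ud\mu=\tau/s_j=0$. Hence $q$ is orthogonal to all polynomials of lower degree with respect to $\ud\mu/q(-x)^2$, and its squared norm is $\eps>0$. It follows that $r<n$ and that the zeros of $q$ lie in $(\alpha,\beta)$.
\end{proof}

\begin{lemma}\label{lem:convex}
\begin{enumerate}[(a)]
\item Let $S$ and $\tilde S$ be node sets at the same level, of any sizes. If $k\ge0$ on $\tilde S$ and $\tilde k\ge0$ on $S$, then $S=\tilde S$.
\item At each level there is exactly one node set with nonnegative defect. Its measure $\sigma$ is the unique minimizer of \eqref{lasso}.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For node sets at any two levels, $\widehat\sigma-\widehat{\tilde\sigma}=R-\tilde R-(\eps-\tilde\eps)$. Integration against $\sigma-\tilde\sigma$ gives
\begin{equation}\label{dist}
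\|\widehat\sigma-\widehat{\tilde\sigma}\|_{\Htwo}^2
=-\int R\ud\tilde\sigma-\int\tilde R\ud\sigma-(\eps-\tilde\eps)\int\ud(\sigma-\tilde\sigma).
\end{equation}
Under the hypotheses of (a), the right side is nonpositive by \eqref{k}. So $\sigma=\tilde\sigma$.

(b) By (a), at most one node set at level $\eps$ has nonnegative defect. It remains to show that a minimizer exists and that every minimizer comes from such a set.

Up to a constant, the objective \eqref{lasso} equals
\[
\int(\eps-F)\ud\sigma+\frac12\iint\frac{\ud\sigma(x)\ud\sigma(y)}{x+y}.
\]
This expression is weak-$*$ lower semicontinuous on positive measures on the compact space $[0,\infty]$. A minimizing sequence has bounded mass, so it has a limit point. The limit has no atom at $0$, since its double integral is finite, and removing an atom at $\infty$ lowers the value. Hence a minimizer exists.

Let $\sigma$ be any minimizer and put $R=\eps-F+\widehat\sigma$. Adding a small point mass shows that $R\ge0$ on $(0,\infty)$. Rescaling $\sigma$ shows that $\int R\ud\sigma=0$. So $\sigma$ is carried by the zeros of $R$. These are isolated, since $R$ is analytic and tends to $\eps$ at infinity.

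Suppose that $\sigma$ has infinitely many atoms. Only finitely many, say $x_1,\dots,x_l$, lie in $[\alpha,\beta]$. Put $p=(x-\alpha)(x-\beta)\prod_i(x-x_i)^2$ and choose $\deg p+2$ distinct positive zeros $z_i$ of $R$. Then $p/\prod_i(x+z_i)=\sum_ic_i/(x+z_i)$ with $\sum_ic_i=0$, so
\[
0=\sum_ic_iR(z_i)=\int\frac{p(x)}{\prod_i(x+z_i)}\,\big(\mathrm{d}\sigma(x)-x\ud\mu(x)\big).
\]
But $p\le0$ on $[\alpha,\beta]$, $p$ vanishes at the atoms there, and $p>0$ at all other atoms. The integral is therefore positive, a contradiction.

Thus $\sigma$ has finite support. Both $R$ and $R'$ vanish on it, because $R\ge0$. By Lemma~\ref{lem:algebra}(b) the support is a node set, and its defect is $R(0)\ge0$.
\end{proof}

We next vary the level. Fix a node set $S$. For functions with at most simple poles on $S$, define the bilinear form and seminorm
\[
\langle f,g\rangle=\frac1\eps\int (fB)(gB)\,x\ud\mu,\qquad \|f\|^2=\langle f,\bar f\rangle .
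\]
Put $\gamma_j=\|(x-s_j)^{-1}\|^{-1}$ and $e_j=\gamma_j/(x-s_j)$. By \eqref{poly}, the $e_j$ are orthonormal. From \eqref{node}, \eqref{k} and partial fractions we obtain, for $s\ge0$,
\begin{equation}\label{ids}
\begin{gathered}
\langle1,e_j\rangle=\gamma_j,\qquad
\Big\langle1,\frac1{x+s}\Big\rangle=1-k(s),\qquad
\Big\langle e_j,\frac1{x+s}\Big\rangle=\frac{\gamma_jk(s)}{s+s_j},\\
\Big\langle e_i,\frac{e_j}x\Big\rangle=\frac{\delta_{ij}}{s_j}-\frac{\theta\gamma_i\gamma_j}{s_is_j}.
\end{gathered}
\end{equation}
For $y\in\mathbb C^r$, let
\[
e_y=\sum_jy_je_j,\qquad v_y=\sum_j\frac{\gamma_jy_j}{x+s_j},\qquad q_y=(1-e_y)\,q .
\]
Every monic polynomial of degree $r$ equals $q_y$ for exactly one $y$, and $q_y(-x)=(1+v_y(x))\,q(-x)$. Testing \eqref{poly} with $p=e_jq$, we see that $q_y$ satisfies it at level $\eps\exp(u)$ if and only if
\begin{equation}\label{Phi}
\Phi_j(y):=\Big\langle e_j,\frac{1-e_y}{(1+v_y)^2}\Big\rangle=\exp(u)\,\gamma_j,\qquad j=1,\dots,r.
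\end{equation}
The corresponding relative defect is
\begin{equation}\label{theta}
1-\exp(-u)\Big\langle\frac{1-e_y}x,\frac{1-e_y}{(1+v_y)^2}\Big\rangle .
\end{equation}
By \eqref{ids}, $\Phi(0)=\gamma$ and $\Phi'(0)=-(\bI+\bM)$, where
\[
[\bM]_{ji}=\frac{2\gamma_j\gamma_i\,k(s_i)}{s_j+s_i}.
\]
We also write $\bD=\operatorname{diag}(s_j)$ and $\bK=\operatorname{diag}(k(s_j))$.

\begin{lemma}\label{lem:slope}
Let $S$ be a node set with $k>0$ on $S$. Then $\bK^{1/2}\bM\bK^{-1/2}$ is symmetric positive definite, and $S$ lies on a locally unique analytic branch of node sets of the same size, parametrized by the level. At $S$, the defect along this branch satisfies
\[
\frac{\mathrm d\tau}{\mathrm d\eps}=\frac{\det(\bI-\bM)}{\det(\bI+\bM)}.
\]
If $S$ has zero defect, then $\bM$ is similar to $\bJ$.
\end{lemma}

\begin{proof}
The matrix $\bK^{1/2}\bM\bK^{-1/2}$ is congruent to the positive definite Cauchy matrix $[1/(s_i+s_j)]$. Hence $\bI+\bM$ is invertible. The implicit function theorem applied to \eqref{Phi} gives the branch, with $\dot y=-(\bI+\bM)^{-1}\gamma$ at $u=0$. Multiply \eqref{theta} by $\exp(u)$, differentiate, and use \eqref{ids}:
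\[
\frac{\mathrm d\tau}{\mathrm d\eps}=1+2\Big\langle e_{\dot y}+v_{\dot y},\frac1x\Big\rangle
=1-2\gamma^T\bK\bD^{-1}(\bI+\bM)^{-1}\gamma .
\]
The definition of $\bM$ gives $\bD\bM+\bM\bD=2\gamma\gamma^T\bK$, that is,
\begin{equation}\label{sylv}
\bI\pm\bM\mp2\gamma\gamma^T\bK\bD^{-1}=\bD(\bI\mp\bM)\bD^{-1}.
\end{equation}
Taking determinants with the upper signs, and using the formula for a rank-one update, yields the stated derivative.

Now let $\theta=0$. If the shifts change by $\dot s_i$, the updated shifts change by $\dot t_i$, where $\dot t=\bJ\dot s$. Differentiate the orthogonality of the updated polynomial to the fixed polynomial $e_jq$. This gives
\[
\sum_i\frac{\dot t_i}{\gamma_i}\Big\langle e_i,\frac{e_j}x\Big\rangle
=-2\sum_i\dot s_i\Big\langle e_j,\frac1{x(x+s_i)}\Big\rangle .
\]
By \eqref{ids}, this reads $\dot t_j/(\gamma_js_j)=\sum_i[\bM]_{ji}\,\dot s_i/(\gamma_is_i)$.
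\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:path}]
Lemma~\ref{lem:convex} gives the minimizer, and by \eqref{error} the number $\tau(\eps)\ge0$ is the defect of its node set $S_\eps$. The bijection in (i) follows from Lemmas~\ref{lem:stationary} and \ref{lem:convex}(b).

Take two points of the path, and let $\Delta$ denote the difference of corresponding quantities. Then
\[
R(x)-\tilde R(x)=\Delta\eps+\int\frac y{x+y}\ud(\Delta\nu)(y).
\]
Integrate against $\Delta\nu$, whose total mass is $\Delta m=m(G)-m(\tilde G)$. The symmetric part of the kernel $y/(x+y)$ is $1/2$, so
\[
-\int R\ud\tilde\nu-\int\tilde R\ud\nu=\Delta\eps\,\Delta m+\tfrac12(\Delta m)^2.
\]
Since $\Delta\tau=\Delta\eps+\Delta m$, this is
\begin{equation}\label{key}
(\Delta\eps)^2-(\Delta\tau)^2=2\int R\ud\tilde\nu+2\int\tilde R\ud\nu\ \ge0,
\end{equation}
which completes (i).

For two stationary models, \eqref{key} and \eqref{error} give the first identity below. The reproducing property and \eqref{ML} give the second:
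\begin{align*}
(\Delta m)^2&=\int2x\,(H-G)\ud\tilde\nu+\int2x\,(H-\tilde G)\ud\nu,\\
\|G-\tilde G\|_{\Htwo}^2&=\int(H-G)\ud\tilde\nu+\int(H-\tilde G)\ud\nu .
\end{align*}
The integrands are nonnegative, and $\nu,\tilde\nu$ are positive measures on $[\alpha,\beta]$. This proves (ii).

For (iii), note that Lemma~\ref{lem:slope} applies at every point of the path, since there $k(s)>\theta\ge0$ for $s>0$. By Lemma~\ref{lem:convex}(b), the branch through $S_{\eps_0}$ coincides with the path exactly where its defect is nonnegative. Hence $r(\eps)$ is locally constant where $\tau>0$. If $\tau(\eps_0)=0$ and $d\neq0$, the branch is the path on the side $d\,(\eps-\eps_0)>0$, and is not the path on the other side.

It remains to find the order on that other side. Comparison with $\sigma=0$ shows that the minimizer $\sigma_\eps$ has mass at most $\|F\|_{\Htwo}^2/(2\eps)$. By \eqref{dist}, $\widehat\sigma_\eps$ is then continuous in \Htwo. So $R_\eps\to R_{\eps_0}$ locally uniformly in the right half-plane as $\eps\to\eps_0$. The nodes stay bounded, because $F\ge\eps$ at each of them. By \eqref{k}, the positive zeros of $R_{\eps_0}$ are the points $s_j$ of $S_{\eps_0}$, and each is exactly double. Thus the nodes can accumulate only at these points and at $0$.

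By Hurwitz's theorem, at most one node of $S_\eps$ lies near each $s_j$. At least one does, since otherwise the limit of $\widehat\sigma_\eps$ would have no pole at $-s_j$. By Lemma~\ref{lem:algebra}(a), at most one node lies near $0$. If none does, then $S_\eps$ is on the branch, by local uniqueness. So on the side $d\,(\eps-\eps_0)<0$ there is exactly one additional node, and it tends to $0$.
\end{proof}

\section{The Number of Fixed Points}

In this section $C$ and $c$ denote positive absolute constants, which may change from line to line.

\begin{thm}\label{thm:count}
Let $H$ satisfy \eqref{markov}, with $n$ finite or infinite, and let $1\le r<n$.
\begin{enumerate}[(i)]
\item $H$ has at most $\exp(C\kappa^3)$ stationary models of order $r$.
\item For $0<\delta\le1$, at most $C\kappa^3\log(2/\delta)$ of them are $\delta$-nondegenerate.
\end{enumerate}
In the other direction, for every sufficiently large $\kappa$ there are \SSS\ systems of finite order and condition number at most $\kappa$ that have, respectively,
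\begin{enumerate}[(i)]
\setcounter{enumi}{2}
\item at least $\kappa^c$ stationary models of a common order at which $\bJ$ has spectral radius at most $1/2$;
\item at least $\frac\pi2\kappa^{1/4}-3$ stationary models of order one.
\end{enumerate}
\end{thm}

By (ii) and (iii), the largest possible number of fixed points of one order that attract at rate $1/2$ or better lies between two powers of $\kappa$. We do not know whether the bound in (i), which includes degenerate fixed points, can also be made polynomial.

The idea is to continue the defect analytically to a strip whose width depends only on $\kappa$, and then to count its zeros. Two lemmas provide the uniform estimates. Rescaling $s$ does not affect the statements, so we take $[\alpha,\beta]=[1,\kappa]$. The Euclidean norm of a vector is written $|\cdot|$.

Put $\theta_0=1/(16\kappa)$, and call a node set \emph{tame} if it lies in $(1/2,\infty)$ and $|\theta|\le\theta_0$. The node sets of stationary models are tame. For every node set, \eqref{ids} and Bessel's inequality give
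\begin{equation}\label{bessel}
|\gamma|^2\le\|1\|^2\le\kappa(1-\theta),\qquad \|x^{-1/2}\|^2=1-\theta .
\end{equation}
For a tame set and $s\ge1/2$, formula \eqref{k} gives
\[
k(s)\ge\theta+\frac{1-\theta}{2\kappa+1}\ge\frac1{4\kappa}.
\]
So by Lemma~\ref{lem:convex}(a), \emph{there is at most one tame node set at each level}. Also $\bK^{1/2}$ has condition number at most $2\sqrt\kappa$. With Lemma~\ref{lem:slope} and the Cauchy--Schwarz inequality, we obtain for tame sets
\begin{equation}\label{tame}
\|(\bI+\bM)^{-1}\|\le2\sqrt\kappa,\qquad|\gamma|\le\sqrt{2\kappa},\qquad
|v_y(x)|\le\frac{\sqrt{2\kappa}\,|y|}{x}\quad(x\ge1).
\end{equation}

\begin{lemma}\label{lem:disc}
There is a radius $\varrho=c\kappa^{-5/2}$ with the following property. For every tame node set, the branch $y(u)$ of solutions of \eqref{Phi} through $y(0)=0$ is holomorphic in $|u|<\varrho$. So is its relative defect $\theta(u)$, defined by \eqref{theta}, and
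\[
|\theta(u)-\theta(0)|\le\theta_0 .
\]
For real $u$ in this disc, the zeros of $q_{y(u)}$ form a node set in $(1/2,\infty)$.
\end{lemma}

\begin{proof}
Write $\Phi(y)=\gamma-(\bI+\bM)y+E(y)$. Then $E_j(y)=\langle e_j,w\rangle$, where
\[
w=\big[(1+v_y)^{-2}-1+2v_y\big]-e_y\big[(1+v_y)^{-2}-1\big].
\]
If $|y|\le1/(4\sqrt\kappa)$, then $|v_y|\le1/2$ on $[1,\kappa]$, and so $|w|\le C|v_y|^2+C|e_y||v_y|$. We have $\|e_y\|=|y|$, and $\|x^{-2}\|\le\sqrt2$ by \eqref{bessel}. Bessel's inequality and \eqref{tame} now give
\[
|E(y)|\le\|w\|\le C\kappa|y|^2.
\]
By Cauchy's estimate, $\|E'(y)\|\le C\kappa|y|$ for $|y|\le1/(8\sqrt\kappa)$.

Equation \eqref{Phi} is equivalent to
\[
y=(\bI+\bM)^{-1}\big(E(y)-(\exp(u)-1)\gamma\big).
\]
For a small absolute constant $c_1$, the right side is $\frac12$-Lipschitz on the ball $|y|\le c_1\kappa^{-3/2}$. Its value at $y=0$ has norm at most $6\kappa|u|$ when $|u|\le1$. If $c$ is small, it therefore maps the ball into itself for all $|u|<\varrho$. Successive approximation gives a holomorphic solution, real for real $u$, with $|y(u)|\le12\kappa|u|$.

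Insert this solution in \eqref{theta}. Since $\|x^{-1/2}\|\le\sqrt2$ and $\|x^{-1/2}e_y\|\le|y|$,
\[
|\theta(u)-\theta(0)|\le C\Big(|u|+|y|+\max_{[1,\kappa]}|v_y|\Big)\le C\kappa^{3/2}|u| .
\]
This is at most $\theta_0$ after decreasing $c$.

For real $u$, the zeros of $q_{y(u)}$ are real and simple by Lemma~\ref{lem:algebra}(a), and they move continuously. Suppose that one of them reaches $1/2$ as $u$ moves away from $0$. At the first such $u$ we have a node set with $s_j=1/2$ and $|\theta|\le1/(8\kappa)$. Applied to this set, \eqref{ids} and \eqref{bessel} give
\[
1\ge\langle e_j,e_j/x\rangle=2-4\theta\gamma_j^2\ge2-\tfrac9{16},
\]
which is impossible.
\end{proof}

\begin{lemma}\label{lem:levels}
The levels of two tame node sets of the same size satisfy $\eps\le242\,\kappa^3\tilde\eps$.
\end{lemma}

\begin{proof}
Use the notation attached to $S$, and write $\tilde q=q_y$ with $y$ real. Put $L=\|1-e_y\|$. Since $(1-e_y)B=(1+v_y)\tilde B$, estimates \eqref{bessel} and \eqref{tame} give
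\begin{equation}\label{compare}
\eps L^2=\int(1+v_y)^2\tilde B^2\,x\ud\mu\le2\kappa\tilde\eps\,\big(1+\sqrt{2\kappa}\,|y|\big)^2 .
\end{equation}
The function $w=1-\sum_j\gamma_je_j$ is orthogonal to every $e_j$, so $L^2=\|w\|^2+|\gamma-y|^2$. By \eqref{ids},
\[
\Big\langle w,\frac1x\Big\rangle=1-\theta-\theta\sum_j\frac{\gamma_j^2}{s_j}\ge1-\frac1{16}-\frac14>\frac12 .
\]
As $\|1/x\|\le\sqrt2$, it follows that $L\ge\|w\|\ge1/3$. Also $|y|\le\sqrt{2\kappa}+L$. Hence
\[
1+\sqrt{2\kappa}\,|y|\le3\kappa+2\kappa L\le11\kappa L,
\]
and \eqref{compare} gives the claim.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:count}]
Distinct stationary models have distinct levels. By Lemma~\ref{lem:levels}, the logarithms of the levels of those of order $r$ lie in an interval of length $\ell=\log(242\kappa^3)$. Cover it by at most $1+4\ell/\varrho$ intervals of length $\varrho/4$.

Suppose that one of these intervals contains at least $N\ge1$ of the models. Apply Lemma~\ref{lem:disc} at any one of them and put $f(u)=\theta(u)/(2\theta_0)$. Then $|f|\le1/2$ on $|u|<\varrho$, and the node sets at real points of the branch are tame. Since each level has at most one tame set, all $N$ models lie on this branch. So $f$ has $N$ zeros in $|u|\le\varrho/4$. For each such zero, the Blaschke factor of the disc $|u|<\varrho$ has modulus at most $8/17$ on $|u|\le\varrho/4$. Therefore
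\begin{equation}\label{small}
\max_{|u|\le\varrho/4}|f(u)|\le2^{-N}.
\end{equation}

\emph{Part (i).} We propagate \eqref{small} along the real axis by the standard chain of discs. Put $u_j=j\varrho/4$. Suppose that the branch has been continued to $u_j$ and is tame there, as it is for $j=0$. By Lemma~\ref{lem:disc} and local uniqueness, $f$ continues analytically to $|u-u_j|<\varrho$, with $|f|\le1$. Let
\[
\omega_j=\max_{|u-u_j|\le\varrho/4}|f(u)|.
\]
If $\omega_j\le1/2$, the branch is tame at $u_{j+1}$ and the process goes on. Hadamard's three-circles theorem, with radii $\varrho/4$, $\varrho/2$ and $\varrho$ about $u_j$, then gives $\omega_{j+1}\le\omega_j^{1/2}$.

By Lemma~\ref{lem:levels}, the branch can be tame at $u_j$ only if $u_j\le\ell$. So the process stops at some $j\le4\ell/\varrho$, with
\[
\tfrac12<\omega_j\le\omega_0^{1/2^j}\le2^{-N/2^j}.
\]
Thus $N<2^{4\ell/\varrho}$. The total number of models is at most $(1+4\ell/\varrho)\,2^{4\ell/\varrho}\le\exp(C\kappa^3)$.

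\emph{Part (ii).} Only intervals containing a $\delta$-nondegenerate model matter, and in each we center the branch at such a model. By Lemma~\ref{lem:slope}, $\theta'(0)=d$, where $d$ is the ratio of determinants in Theorem~\ref{thm:path}, and $\|(\bI-\bM)^{-1}\|\le2\sqrt\kappa/\delta$. The lower signs in \eqref{sylv} give
\[
\frac1{|d|}=\big|1+2\gamma^T\bK\bD^{-1}(\bI-\bM)^{-1}\gamma\big|\le\frac{9\kappa^{3/2}}\delta .
\]
On the other hand, Cauchy's estimate and \eqref{small} give $8\kappa|d|=|f'(0)|\le4\cdot2^{-N}/\varrho$. Hence $2^N\le C\kappa^3/\delta$. Summing over the intervals, the number of $\delta$-nondegenerate models is at most
\[
C\kappa^{5/2}\log(2\kappa)\log(2\kappa/\delta)\le C\kappa^3\log(2/\delta).
\]

\emph{Part (iii).} The systems $U_t(s)=\sqrt{2\exp(t)}/(s+\exp(t))$ satisfy $\langle U_t,U_{\tilde t}\rangle_{\Htwo}=\chi(t-\tilde t)$, where $\chi(t)=\operatorname{sech}(t/2)$. Let $H=\sum_{i=1}^nU_{iT}$ with $T$ large. For a nonempty proper subset $I$ of $\{1,\dots,n\}$, we seek a stationary model
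\[
G=\sum_{j\in I}\xi_jU_{t_j},\qquad t_j=jT+\eta_j,\qquad s_j=\exp(t_j).
\]
Put
\[
g(t)=\sqrt{2\exp(t)}\,(H-G)(\exp(t))=\sum_{i=1}^n\chi(t-iT)-\sum_{j\in I}\xi_j\chi(t-t_j).
\]
Conditions \eqref{ML} say that $g(t_j)=g'(t_j)=0$ for $j\in I$.

The terms with index $j$ contribute $(\chi(\eta_j)-\xi_j,\ \chi'(\eta_j))$ to the pair $(g(t_j),g'(t_j))$. This contribution vanishes at $(\xi_j,\eta_j)=(1,0)$, with derivative $\operatorname{diag}(-1,-1/4)$. The function $\chi$ and its derivatives decay like $\exp(-|t|/2)$. So on the box $|\xi_j-1|,|\eta_j|\le1$, the remaining terms and their Jacobian are $O(\zeta)$ in the maximum norm, where $\zeta=\exp(-T/2)$. This estimate is uniform in $n$ and $I$. Once $T$ exceeds an absolute constant, the contraction principle gives a solution with $\xi_j-1=O(\zeta)$ and $\eta_j=O(\zeta)$. It follows that $g''(t_j)=O(\zeta)$, and that different sets $I$ give different models.

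To estimate $\bJ$, note that $B'(s_j)^2=a_j^{-2}$, because $B(s)B(-s)=1$. Thus \eqref{R} and \eqref{k} give $\sigma_j=\eps a_j^2/\gamma_j^2$ and $R''(s_j)=2\eps k(s_j)/a_j^2$. In the present case $R(s)=\sqrt{s/2}\,g(\log s)$ and $\sigma_j=\xi_js_j\sqrt{2s_j}$, while
\[
|a_j|=2s_j\prod_{i\ne j}\Big|\frac{s_i+s_j}{s_i-s_j}\Big|\le Cs_j .
\]
Consequently
\[
2\gamma_j^2k(s_j)=\frac{a_j^4R''(s_j)}{\sigma_j}=\frac{a_j^4\,g''(t_j)}{2\xi_js_j^3}=O(\zeta)\,s_j .
\]
The entries of $\bK^{1/2}\bM\bK^{-1/2}$ are therefore $O(\zeta)\,\chi(t_i-t_j)$, and its row sums are $O(\zeta)$. Fix $T$ so large that they are at most $1/2$. Then the spectral radius of $\bJ$ is at most $1/2$.

For $\kappa\ge\exp(T)$, take $n=1+\lfloor(\log\kappa)/T\rfloor$ and $r=\lfloor n/2\rfloor$. The system has condition number at most $\kappa$, and we have found $\binom nr\ge2^{n/2}\ge\kappa^c$ models of order $r$.

\emph{Part (iv).} For $r=1$, eliminating $\phi_1$ from \eqref{ML} leaves $H(s_1)+2s_1H'(s_1)=0$. So the stationary models of order one correspond to the positive critical points of $\sqrt s\,H(s)$. We take for $H$ a multipoint Pad\'e approximant of $s^{-1/2}$. For $n\ge2$ and $w_i>0$, let
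\[
H(w^2)=\frac1w\,\frac{1-W(w)}{1+W(w)},\qquad W(w)=\prod_{i=1}^n\Big(\frac{w-w_i}{w+w_i}\Big)^2 .
\]
This defines a real strictly proper rational function $H$ of degree at most $n$.

If all $w_i=1$, then $H(-\tan^2\vartheta)=\tan(2n\vartheta)/\tan\vartheta$. So $H$ has $n$ simple poles $-\tan^2((2j-1)\pi/4n)$ with positive residues, and it is \SSS\ with condition number $\cot^4(\pi/4n)<(4n/\pi)^4$. By continuity, $H$ remains \SSS\ with condition number below $(4n/\pi)^4$ when the $w_i$ are distinct and close to $1$.

The function $W$ then has $n$ distinct positive double zeros, and by Rolle's theorem it has $n-1$ further critical points between them. All of these give critical points of $\sqrt s\,H(s)$. With $n=\lfloor\frac\pi4\kappa^{1/4}\rfloor$ we obtain $2n-1\ge\frac\pi2\kappa^{1/4}-3$ stationary models.
\end{proof}

\end{document}
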